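# Summing over the decomposable graphs of given bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the decomposable graphs on $n$ ordered variables in which only variables at most $w\ge2$ places apart may be joined. We also allow $h$ mutually adjacent covariates, which may be joined to any variable. For any distribution on these graphs that factorizes over cliques and separators, we obtain the normalizing constant, a most probable graph, all edge probabilities and exact samples in $2^{O(w\log w+wh)}n$ arithmetic operations. No further limit on clique size is needed. Assuming the exponential time hypothesis, the order of the exponent is optimal when $h=0$, even for maximum likelihood estimation from binary data with cliques of size three. It is also optimal when $h$ grows as a fixed power of $w$.

## 1 Introduction

Decomposable graphs are popular as conditional independence graphs because their likelihoods, and their marginal likelihoods under hyper Markov priors, factorize over cliques and separators (Dawid & Lauritzen 1993). Scoring one graph is therefore easy. Summing over graphs is not, and is usually left to Markov chain Monte Carlo (Giudici & Green 1999). Thomas & Green (2009) counted the junction trees of a decomposable graph so that a chain could be run on junction trees without biasing the distribution of graphs, a plan carried out by Green & Thomas (2013). Their motivation was the modeling of many thousands of genetic loci. At that scale one exploits the order of the loci on the chromosome and permits edges only between nearby loci (Abel & Thomas 2011). Association studies add a phenotype that may be joined to any locus (Verzilli, Stallard & Whittaker 2006). We determine the cost of exact inference in this setting.

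The closest exact methods are those of Kangas, Niinimäki & Koivisto (2014, 2015). They maximize over all decomposable graphs, or sum over rooted junction trees, in about $4^n$ operations, and correct the sum for multiple representations by importance sampling. When edges have length at most $w$, one expects dynamic programming along the line to take time linear in $n$, as it does for Bayesian networks (Ordyniak & Szeider 2013). The question is the dependence on $w$. The input contains about $2^w$ scores per locus, but a method that remembers the graph on a moving window of $w$ loci has at least $2^{\lfloor w^2/4\rfloor}$ states: half of the window can be complete, with each other locus joined to any subset of it. Włodarczyk (2023) removed a quadratic exponent from the problem of finding a largest decomposable induced subgraph. In that problem, however, the chosen vertices determine the edges, whereas here the edges are the unknowns.

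We show that $2^{O(w\log w)}n$ operations suffice for any distribution that factorizes over cliques and separators. We know of no earlier bound with exponent $o(w^2)$. With $h$ mutually adjacent covariates the bound becomes $2^{O(w\log w+wh)}n$. The main idea is to let the boundary between processed and unprocessed loci depend on the graph being counted. In each stretch of $O(w\log w)$ loci, a tree representing the graph can be cut at links whose separators contain at most $8w$ loci in total, counting repetitions. Under the exponential time hypothesis we give matching lower bounds for $h=0$ and for $h$ a fixed power of $w$.

After the definitions, we choose a single tree for each graph, show how to cut it, and assemble the sum. We then prove the lower bounds, and end with exact sampling of graphs and junction trees.

## 2 Definitions and preliminary results

A graph is *decomposable* if it has no chordless cycle of length 4 or more. Equivalently, its vertices can be ordered so that the earlier neighbors of each form a complete set. A *clique* is a maximal complete set. A *junction tree* has the cliques as its nodes, linked so that those containing any given vertex form a subtree. The intersections across its links, including any empty ones, are the *separators*. Their multiset is the same for every junction tree. See Lauritzen (1996) for these facts. Like Thomas & Green (2009), we speak of edges in graphs and links in trees.

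Our vertices are the *loci* $1,\dots,n$ and a set $Y$ of $h\ge0$ *covariates*. Fix $w\ge2$.

**Definition 1** *A set of vertices is* short *if any two loci in it differ by at most $w$. A graph is* banded *if it is decomposable, its edges are short, and $Y$ is complete.*

Making $Y$ complete leaves the joint distribution of the covariates unrestricted. It is no constraint when $h\le1$.

**Definition 2** *Given numbers $\phi(A),\psi(A)\ge0$ for all short sets $A$, the* weight *of a banded graph and the total weight are*

$$W(G)=\prod_{\text{cliques }C}\phi(C)\prod_{\text{separators }S}\psi(S),\qquad Z=\sum_{G\text{ banded}}W(G),\tag{1}$$

*with separators taken according to multiplicity. If $Z>0$ we put $\pi(G)=W(G)/Z$.*

This covers the posterior distributions that arise from hyper Markov parameter priors and the clique–separator graph priors of Green & Thomas (2018). There are at most $2^h(n2^w+1)$ short sets.

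Write $\partial D$ for the set of vertices outside $D$ with a neighbor in $D$. We need the following standard fact.

**Lemma 3** *If $D$ is a nonempty connected set in a decomposable graph and $\partial D$ is complete, then some vertex of $D$ is adjacent to all of $\partial D$.*

*Proof.* Take $x_0\in D$ with the most neighbors in $\partial D$, and suppose it is not adjacent to $s\in\partial D$. Let $x_0,\dots,x_r$ be a shortest path in $D$ to a neighbor of $s$. Every neighbor $s'\in\partial D$ of $x_0$ is adjacent to $x_r$. Otherwise, with $x_i$ its last neighbor on the path, $s',x_i,\dots,x_r,s$ would be a chordless cycle of length at least 4. So $x_r$ has more neighbors in $\partial D$ than $x_0$, a contradiction. ∎

## 3 Choosing one tree for each graph

Instead of correcting for the number of junction trees, we select one. It is convenient to refine it so that each node introduces one locus, as in the elimination trees of sparse matrix computation (Liu 1990).

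**Definition 4** *An* elimination forest *is a rooted forest on the loci, with sets $A_v$ and $K_v=A_v\cup\{v\}$, such that $A_v\subseteq Y$ if $v$ is a root, and $p\in A_v\subseteq K_p$ if $v$ has parent $p$. It* represents *the graph obtained by making $Y$ complete and joining each $v$ to $A_v$. It is* canonical *if $v<u$ whenever $v$ is a proper ancestor of $u$ and $A_v\subseteq A_u$.*

By induction, $A_v$ consists of covariates and proper ancestors of $v$, and $K_v$ is complete. The represented graph $G$ is therefore decomposable. It is banded exactly when every $K_v$ is short. Let $D_v$ consist of $v$ and its descendants. Following parents upwards gives

$$A_u\setminus D_v\subseteq A_v\qquad\text{for all }u\in D_v.\tag{2}$$

Hence $\partial D_v=A_v$, and $u\in D_v$ is adjacent to all of $\partial D_v$ exactly when $A_v\subseteq A_u$.

Each link is an edge of $G$, and each edge between loci joins an ancestor to a descendant. So the trees of the forest are the components of $G-Y$, and the sets $D_c$, for the children $c$ of $v$, are the components of $D_v\setminus\{v\}$. The canonical condition says that $v$ is the least locus of $D_v$ adjacent to all of $\partial D_v$. These statements determine a canonical forest recursively from $G$.

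The same recursion constructs one for any banded $G$. Each component $D$ of $G-Y$ has complete boundary, so Lemma 3 supplies the locus $v$, and we put $A_v=\partial D$. Each component of $D\setminus\{v\}$ has a boundary that contains $v$ and lies in the complete set $K_v$, so we can continue. Adjacent loci stay in the same set until one of them is chosen, so every edge of $G$ is represented.

To find the weight, add a node $0$ with $K_0=Y$ and temporarily regard the roots as its children. Call a child $c$ of $v$ *full* if $A_c=K_v$. In particular, a root $r$ is full if $A_r=Y$. By (2), the nodes $v$ whose sets $K_v$ contain a given vertex form a subtree. Every complete set lies in $K_0$, or in $K_v$ for its deepest locus $v$.

Now contract one link to a full child at each node that has one. The remaining sets are the $K_v$ for which $v$ has no full child. Across a remaining link, from a child $c$, the intersection is $A_c$, and this is a proper subset of the sets at both ends. By the subtree property, no remaining set contains another. They are thus the cliques of $G$, and the contracted tree is a junction tree.

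Accordingly, for $0\le v\le n$ define $g_v$ as follows. Take the product of $\psi(A_c)$ over the children $c$ of $v$. If some child is full, omit one factor $\psi(K_v)$. Otherwise multiply by $\phi(K_v)$. We have proved the following.

**Theorem 5** *Each banded graph $G$ has exactly one canonical elimination forest, and $W(G)=\prod_{v=0}^n g_v$.*

For example, take $h=0$ and the graph with cliques $\{1,3,4\}$, $\{2,3,4\}$, $\{3,4,5\}$ and $\{5,6\}$. It has three junction trees. Table 1 gives its one canonical forest.

*Table 1: The canonical forest of the example. Here $g_0=1$.*

| $v$ | Parent | $A_v$ | $g_v$ |
|---|---|---|---|
| 1 | none | $\emptyset$ | $1$ |
| 3 | 1 | $\{1\}$ | $1$ |
| 4 | 3 | $\{1,3\}$ | $\phi(\{1,3,4\})\,\psi(\{3,4\})^2$ |
| 2 | 4 | $\{3,4\}$ | $\phi(\{2,3,4\})$ |
| 5 | 4 | $\{3,4\}$ | $\phi(\{3,4,5\})\,\psi(\{5\})$ |
| 6 | 5 | $\{5\}$ | $\phi(\{5,6\})$ |

We next put the canonical condition in a form that is easy to check. Let $Y_v=A_v\cap Y$, and let $B_v$ list the loci of $A_v$ from the root downwards. Its last entry, if any, is the parent of $v$.

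The sets $Y_v$ can only shrink down a tree. Define the *key* of $v$ as $(-|Y_v|,v)$, and order keys lexicographically. When the ancestor in Definition 4 is a root, the condition says that this root has the least key in its tree.

Now let $v$ be a nonroot with $u\in D_v$. By (2), $A_v\subseteq A_u$ holds exactly when $Y_v=Y_u$ and $B_v$ is an initial segment of $B_u$. Given $u$, at most one such $v$ has $|B_v|=i$, since the $i$th entry of $B_u$ is its parent. For $1\le i\le|B_u|$, let $q_u(i)$ be this $v$, or $0$ if there is none. Nonzero values lie within $2w$ of $u$. For a child $c$ of $p$,

$$q_c(i)=\begin{cases}c&\text{if }i=|B_c|,\\ q_p(i)&\text{if }i<|B_c|,\ Y_c=Y_p,\text{ and }B_c,B_p\text{ have the same first }i\text{ entries},\\ 0&\text{otherwise.}\end{cases}\tag{3}$$

The rest of the canonical condition is that $c>q_c(i)$ for all $c$ and all $i<|B_c|$.

## 4 Cutting the forest at links with small separators

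Put $L=20\lceil\log_2w\rceil$ and $\ell=8wL$. Then

$$2\log_2\ell+\tfrac54\le16+4\lceil\log_2w\rceil\le L.\tag{4}$$

Divide the loci into consecutive *blocks* $I_1,\dots,I_m$ of length $\ell$, the last possibly shorter. Call a locus *left* if its position in its block is at most $w$, and *right* if that position exceeds $\ell-w$.

A *coloring* of a block assigns $s_v\in\{0,1\}$ to each of its loci. Only $0$ is permitted for left loci, and only $1$ for right loci. A link inside the block is *cut* if its ends have different colors. The link from $c$ to its parent has *cost* $|B_c|\ge1$, and a coloring costs the sum over its cut links.

Fix the forest of a banded graph and let $F$ be its restriction to one block. We use the heavy path decomposition of Sleator & Tarjan (1983). At each locus with children in $F$, choose a child with the most descendants in $F$ and call its link *heavy*. The other links are *light*. Moving up a light link at least doubles the size of the subtree, so a path in $F$ has at most $2\log_2\ell$ light links.

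The heavy links divide the block into disjoint chains. On each chain $x_0,\dots,x_r$, read downwards, we mark links as follows. Start with $a=0$ and find the least $b>a$ such that

$$B_{x_b}\subseteq\{x_a,\dots,x_{b-1}\}.$$

Mark the link above $x_b$, put $a=b$, and repeat while possible. The sets $B_c$ of all the marked links are disjoint subsets of the block. Their total cost is therefore at most $\ell$.

The marks divide the chains into *segments*. If $x_i$ is in the segment that starts at $x_a$, and $i>a$, then $B_{x_i}$ contains a proper ancestor of $x_a$. By (2), this ancestor is in $B_{x_a}$. So every locus of the segment is within $w$ of a locus of the short set $K_{x_a}$, and any two loci of the segment differ by at most $3w$.

Consider a path in $F$ from a left locus to a right locus, with $t$ marked links and $t'$ light links. Removing these leaves $t+t'+1$ runs, each inside a segment. Hence

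$$\ell-2w<3w(t+t'+1)+w(t+t').$$

By (4), this gives $t>2L-\frac54-2\log_2\ell\ge L$.

We finish with a shifting argument in the manner of Baker (1994). Let $d(v)$ be the least number of marked links on a path in $F$ from a left locus to $v$, or $\infty$ if there is no such path. For each $i=0,\dots,L-1$, give color $0$ to exactly the loci with $d(v)\le i$. We have just shown that these colors are permitted. Only marked links are cut, and each is cut for at most one $i$. One of the $L$ colorings therefore costs at most $\ell/L$, which gives the following.

**Theorem 6** *For any elimination forest of a banded graph, every block has a coloring of cost at most $8w$.*

To count each graph once we must choose one such coloring by local rules. Let $f_v(s)$ be the least cost of coloring the subtree of $F$ at $v$ with $s_v=s$. Then $f_v(s)=\infty$ if $s$ is not permitted for $v$, and otherwise

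$$f_v(s)=\sum_{c}\min\{f_c(s),\ f_c(1-s)+|B_c|\},\tag{5}$$

summing over the children of $v$ in its block. Finite values are at most $\ell w$.

The *coloring rule* works downwards. If $v$ has no parent in its block, $s_v$ minimizes $f_v(s)$. If it has parent $p$ in its block, $s_v$ minimizes $f_v(s)+|B_v|\,\mathbf 1\{s\ne s_p\}$. Ties go to $0$. The result has least possible cost, and so costs at most $8w$ in each block.

## 5 The sum over banded graphs

Write $\Lambda=(2^hw)^w$, and note that $2^\ell=\Lambda^{O(1)}$.

A *label* for $v$ is any tuple $(Y_v,B_v,q_v,f_v,s_v)$ of the following form.

- $Y_v\subseteq Y$, and $B_v$ is a list of distinct loci other than $v$, with $B_v\cup\{v\}$ short.
- $q_v$ is a list of the same length as $B_v$, whose entries are $0$ or loci within $2w$ of $v$.
- $f_v(0),f_v(1)\in\{0,\dots,\ell w,\infty\}$, and $s_v$ is a color permitted for $v$.

There are $2^hw^{O(a+1)}$ labels for $v$ with $|B_v|=a$. A label names the last entry of $B_v$ as the parent, or declares $v$ a root. A labeling is *consistent at $v$* if:

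1. for each child $c$, we have $Y_c\subseteq Y_v$, the list $B_c$ without its last entry is a sublist of $B_v$, equation (3) holds, and $c>q_c(i)$ for $i<|B_c|$;
2. $f_v(s)$ is given by (5) for permitted $s$, and is $\infty$ otherwise;
3. the children of $v$ in its block obey the coloring rule, as does $v$ if it has no parent in its block.

Both consistency at $v$ and the factor $g_v$ depend only on the labels of $v$ and its children.

Call a labeling *valid* if it is consistent everywhere, its parent links have no cycle, and each root has the least key in its tree. Without cycles, the recurrences determine $q$, $f$ and $s$ uniquely. So by Section 3, valid labelings correspond one to one with banded graphs.

We process $v\in I_j$ at *stage* $j+s_v$. A link between different blocks joins a right locus of some $I_j$ to a left locus of $I_{j+1}$, and both have stage $j+1$. Thus the only links between stages are the cut links, and those of block $j$ join stages $j$ and $j+1$.

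**Definition 7** *An* interface *for block $j$ consists of a coloring of $I_j$, a set $X_j\subseteq I_j$ with a label for each of its members, and a bit $b_j$. The label of each $c\in X_j$ must agree with the coloring and name a parent in $I_j$ of the opposite color, and $\sum_{c\in X_j}|B_c|\le8w$.*

By Theorem 6, each valid labeling gives an interface for each block. We take $X_j$ to be the child ends of the cut links, and let $b_j$ indicate whether there is a full root of stage at most $j$. Interfaces $0$ and $m+1$ consist of the bit alone, with $b_0=0$.

The coloring and $X_j$ have at most $4^\ell$ values. Since $|X_j|\le8w$, the list lengths have at most $w^{8w}$ values, and the labels then have $2^{8wh}w^{O(w)}$. There are therefore $\Lambda^{O(1)}$ interfaces per block.

**One stage.** Fix interfaces $j-1$ and $j$. They determine the set $U$ of at most $2\ell$ loci of stage $j$. They also determine at most $16w$ cut links, each with exactly one end in $U$. Put $X=X_{j-1}\cup X_j$.

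A label for $v\in U\cap X$ is *admissible* if it is the prescribed one. A label for $v\in U\setminus X$ is admissible if it has the prescribed color and either makes $v$ a root or names a parent in $U$. The children outside $U$ of loci in $U$ are listed in the interfaces, with their labels. So consistency and $g_v$ can be evaluated throughout $U$.

A *filling* is an assignment of admissible labels to $U$ such that:

- it is consistent at every locus of $U$;
- the links inside $U$ form a forest, whose trees we call *pieces*;
- any root has the least key in its piece;
- $b_j=1$ exactly when $b_{j-1}=1$ or $U$ contains a full root.

Here and below, "root" means a locus with empty $B_v$. The top of a piece is either a root or a member of $X$. The *weight* of a filling is $\prod_{v\in U}g_v$ times the product of $\psi(A_r)$ over its roots $r$, omitting one factor $\psi(Y)$ if $b_{j-1}<b_j$. Its *signature* gives, for each cut link, the least key in the piece that the link meets. There are at most $(2\ell(h+1))^{16w}=\Lambda^{O(1)}$ signatures.

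We can find the total weight of the fillings with a given signature in $\Lambda^{O(1)}$ operations. Let $\lambda$ be an admissible label for $v$, and let $D\subseteq U$ contain $v$ but not its parent. Define $P(v,\lambda,D,\kappa)$ as the sum of $\prod_{u\in D}g_u$ over the admissible labelings of $D$ that form a tree with top $v$, give $v$ the label $\lambda$, have least key $\kappa$, and are consistent on $D$. For this purpose the children of a locus are those in $D$ and those outside $U$.

Such a tree is given by a collection of smaller trees that partition $D\setminus\{v\}$ and whose tops name $v$ as parent. Apart from (5), each condition at $v$ involves at most one child. For fixed $(v,\lambda)$, we tabulate the total weight of the collections that cover each set $D'$ and satisfy these single-child conditions. The table is further indexed by the two sums in (5), the least key so far, and whether a full child has occurred.

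The entry for $D'=\emptyset$ accounts for $v$ and its children outside $U$. For any other $D'$, we sum over the tree containing the least locus of $D'$, using its value of $P$ and the table entry for the rest. Each child contributes $\psi(A_c)$, except for the first full one. This generates each collection once. To obtain $P$, we keep the entries that agree with $f_v$ and multiply by $\phi(K_v)$ if no child is full. In order of increasing set size, this takes $3^{2\ell}\Lambda^{O(1)}=\Lambda^{O(1)}$ operations.

The same recursion partitions $U$ into pieces. We keep only pieces whose top is in $X$ or is a root with the least key, and whose least key agrees with the signature on every cut link they meet. One bit records whether a full root has occurred. This gives the required total.

**Joining the stages.** It remains to exclude cycles, and to check the keys of roots, across stages. Suppose that fillings for stages $1,\dots,j$ together form a forest, whose trees we call *fragments*, and that each root has the least key in its fragment. The only links to later stages are the cut links of block $j$.

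The *record* gives, for each of these links, the least key in its fragment, with one modification. The distinct locus numbers in these keys that precede $I_j$ are replaced, in the same order, by consecutive negative integers ending at $-1$. All unprocessed loci lie in $I_j$ or beyond, so this preserves every comparison still to be made. There are $\Lambda^{O(1)}$ records.

Given the interfaces, the record at $j-1$ and the signature at $j$ determine the effect of adding stage $j$. Their distinct keys identify the fragments and pieces that meet cut links. Form the multigraph on these fragments and pieces whose links are the cut links of block $j-1$. The enlarged labeling has no cycle exactly when this multigraph is a forest, and its components then describe the merged fragments. A fragment or piece contains a root exactly when none of the cut links leaving it has its child end inside it. In that case its least key is the root's. We can therefore check the keys of the roots and compute the new record. Fragments and pieces that meet no cut link are finished trees and have already been checked.

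For $j=1,\dots,m+1$ in turn, we now compute the total weight of each pair consisting of an interface and a record. We multiply each total at $j-1$ by each compatible stage total, and add the product to the resulting pair if the checks pass. At the end we add the two totals, multiplying the one with $b_{m+1}=0$ by $\phi(Y)$.

Every valid labeling arises from exactly one sequence of interfaces and fillings, and every accepted sequence is a valid labeling. The root factors and the final factor make up $g_0$, so by Theorem 5 the sequence contributes $W(G)$. Only addition and multiplication of weights have been used. Replacing addition by maximization therefore finds the greatest weight, and tracing back finds the graph. We obtain our main result.

**Theorem 8** *For $w\ge2$, $h\ge0$ and any nonnegative $\phi$ and $\psi$, the sum $Z$ and a banded graph of greatest weight can be computed in $2^{O(w\log w+wh)}n$ arithmetic operations.*

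Each computed weight is a sum of at most $\Lambda^{O(n)}$ products of $O(n)$ inputs. For rational inputs, its bit length is therefore polynomial in the length of the input and in $w$.

## 6 Computational complexity

The exponential time hypothesis, or ETH, states that for some $\delta>0$ satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$ (Impagliazzo & Paturi 2001). We write $N$ for the length of our input, including the full tables of $\phi$ and $\psi$. Our first bound uses a result of Lokshtanov, Marx & Saurabh (2018).

**Theorem 9** *Assuming ETH, no algorithm can decide in time $2^{o(k\log k)}$, for a given graph on $\{1,\dots,k\}^2$, whether there is a permutation $\rho$ such that the vertices $(i,\rho(i))$ are pairwise adjacent.*

Take such a graph with $k\ge2$. Number its nonadjacent pairs $\{(i,a),(j,b)\}$ with $i\ne j$ as $t=1,\dots,T$. We may assume that $T\ge1$.

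We use $h=0$. The first two loci are $o$ and $o'$. They are followed by layers $t=0,\dots,T$, where layer $t$ consists of $x_{1,t},\dots,x_{k,t}$, then $y_{1,t},\dots,y_{k,t}$, and then, if $t\ge1$, $z_t$. Table 2 gives each locus after the second a list of pairs of earlier loci.

*Table 2: The lists used in the reduction, for $t\ge1$. In the last row, $\{(i,a),(j,b)\}$ is the $t$th nonadjacent pair.*

| Locus | Pairs |
|---|---|
| $x_{i,0}$ | $\{o,o'\}$ |
| $y_{a,0}$ | $\{o,x_{i,0}\}$ for any $i$ |
| $x_{i,t}$ | $\{x_{i,t-1},y_{a,t-1}\}$ for any $a$ |
| $y_{a,t}$ | $\{y_{a,t-1},x_{i,t}\}$ for any $i$ |
| $z_t$ | $\{x_{i,t},y_{a',t}\}$ for $a'\ne a$, and $\{x_{j,t},y_{b',t}\}$ for $b'\ne b$ |

A locus together with one of its pairs is a *listed triple*. All listed triples are short for $w=4k+2$. Call a graph *sequential* if it is built from the edge $oo'$ by joining each later locus in turn to both ends of an existing edge on its list. Such a graph is banded and has cliques of size three.

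In a sequential graph, each $y_{a,0}$ has exactly one neighbor among the $x_{i,0}$. Each $x_{i,0}$ needs a neighbor among the $y_{a,0}$ so that $x_{i,1}$ can be added. These edges therefore form a matching $i\mapsto\rho(i)$, and the lists force the same matching in every layer. The locus $z_t$ can be added unless $\rho(i)=a$ and $\rho(j)=b$. So a sequential graph exists exactly when the permutation of Theorem 9 does.

We now construct binary data that favor sequential graphs, using the idea of biased parities from Srebro (2003). For a listed triple $A$, assign the binary vector $e_v=(1,\operatorname{bin}(v),0,0)$ to each locus $v\notin A$, where $\operatorname{bin}(v)$ is a binary expansion of fixed length. To the loci of $A$ assign the three nonzero vectors supported on the last two coordinates. The only nonempty set of at most three loci whose vectors sum to zero modulo 2 is $A$.

Form an array with $O(n)$ rows, one row $(\xi\cdot e_v \bmod 2)_v$ for each binary vector $\xi$. Its columns in $A$ are uniform subject to even parity. Every other set of at most three columns is uniform.

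Stack $n+1-\max A$ copies of the array for each listed triple $A$, making $M$ arrays in all. Repeat the whole stack until there are $R\ge2M^2n^2$ rows. Both $n$ and $R$ are polynomial in $k$.

Let $H(A)$ be the empirical entropy of the columns $A$. Put $\phi(A)=e^{-RH(A)}$ and $\psi(A)=1/\phi(A)$ for $|A|\le3$, and set both to zero for larger sets. These are rational numbers of polynomial length. For a graph with cliques of size at most three, $W(G)$ is the maximized likelihood of its model.

A listed triple with last locus $v$ has entropy $3\log2-\alpha_v$, where

$$\alpha_v=\alpha\Big(\frac{n+1-v}{M}\Big),\qquad\alpha(x)=\frac{(1+x)\log(1+x)+(1-x)\log(1-x)}2.$$

Every other set of at most three columns is uniform. Let $\tau_v$ count the listed triples that are complete in $G$ and lie among the first $v$ loci. Separators have size at most two and $\alpha_{n+1}=0$, so summation by parts gives

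$$\log W(G)=-Rn\log2+R\sum_{v=3}^n(\alpha_v-\alpha_{v+1})\,\tau_v.\tag{6}$$

Since $\alpha'(x)\ge x$, each difference $\alpha_v-\alpha_{v+1}$ is at least $1/(2M^2)$.

By the ordering property in Section 2, a decomposable graph on $v\ge2$ vertices with cliques of size at most three has at most $v-2$ triangles and $2v-3$ edges. Thus $\tau_v\le v-2$. Let $W^*$ be the weight given by (6) when equality holds for every $v$. It is a rational number computable in polynomial time, and sequential graphs attain it.

Conversely, if equality holds throughout, each $v\ge3$ is the last locus of a complete listed triple. Its two edges to earlier loci, taken over all $v$ and together with $oo'$, already make $2n-3$ edges. There are no others, so the graph is sequential.

Every nonsequential graph thus has weight at most $e^{-n^2}W^*$. A graph of greatest weight is sequential if any graph is. Also, $Z\ge W^*$ if a sequential graph exists, and otherwise $Z\le2^{n^2/2}e^{-n^2}W^*<W^*/4$. The input takes time $2^{O(k)}$ to write, so Theorem 9 gives the following.

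**Theorem 10** *Assuming ETH, no algorithm finds a banded graph of greatest weight, or approximates $Z$ within a factor of 2, in time $2^{o(w\log w)}N^{O(1)}$. This holds even when $h=0$, cliques are restricted to size at most three, and $W$ is the maximized likelihood of a binary data set.*

For the term $wh$, take a 3-CNF formula with $T\ge1$ clauses, whose variables are divided into $k$ groups of size $r$. Let $Y$ consist of $r$ pairs of covariates. A *selection* $S\subseteq Y$ takes one member of each pair, and so encodes an assignment to a group. The loci come in layers $t=0,\dots,T$, each consisting of $u_{1,t},\dots,u_{k,t}$ followed, if $t\ge1$, by $z_t$. Put $w=k+1$.

Give $\phi$ the value 1 on the following sets, where $S$ is a selection and $1\le t\le T$:

- $C_0=Y\cup\{u_{1,0},\dots,u_{k,0}\}$;
- $S\cup\{u_{i,t-1},u_{i,t}\}$;
- $S\cup\{u_{i,t},z_t\}$, when assigning $S$ to group $i$ satisfies clause $t$.

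Give $\psi$ the value 1 on the sets $S\cup\{u_{i,t}\}$ with $0\le t\le T$. All other values are zero.

A satisfying assignment gives a graph of weight 1. From $C_0$, run a chain of cliques for each group using its selection, and attach each $z_t$ to a group that satisfies clause $t$.

Conversely, take a junction tree of a graph of positive weight. It contains $C_0$, because $Y$ is complete. Every other clique has a type $(i,S)$, and the allowed separators force two such cliques to have the same type if they are linked. Deleting $C_0$ therefore leaves subtrees each of a single type. In a subtree of type $(i,S)$, the node linked to $C_0$ contains $u_{i,0}$, and hence $u_{i,1}$. As $u_{i,1}\notin C_0$, there is at most one subtree for each $i$. The types thus specify a consistent assignment. Each $z_t$ lies in some clique, so every clause is satisfied.

Given $\nu$ variables and a fixed rational $a>0$, take $k=\lceil(4\nu)^{1/(1+a)}\rceil$ and $r=\lfloor k^a/2\rfloor$. For large $\nu$ we have $kr\ge\nu$, and we pad the groups with unused variables. Then $h=2r\le w^a$ and $w^{1+a}=O(\nu)$, and the input takes time $2^{o(\nu)}$ to write. This proves the second bound.

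**Theorem 11** *Fix a rational $a>0$. Assuming ETH, no algorithm decides whether $Z>0$, for all instances with $h\le w^a$, in time $2^{o(w^{1+a})}N^{O(1)}$.*

The graph of permitted edges has pathwidth at most $w+h$. Taking $a=1$, we see that under ETH no method that uses only pathwidth or treewidth can avoid a quadratic exponent.

For $h=0$, Theorem 8 takes polynomially many operations in $n$ when $w=O(\log n/\log\log n)$, and $2^{o(n)}$ operations when $w=o(n/\log n)$. A method that stores the graph on a window can reach these bounds only for $w=O(\sqrt{\log n})$ and $w=o(\sqrt n)$ respectively. Our constants are large, and we do not claim that the algorithm as written is practical.

## 7 Exact samplers for graphs and junction trees

Suppose that $Z>0$. Each table entry in Section 5 is a sum of products of earlier entries and inputs. Starting from $Z$, choose a term with probability proportional to its value, and repeat for each table entry in that term. The probabilities telescope to $W(G)/Z$. There are $O(n)$ choices, and each can be made by binary search among $\Lambda^{O(1)}$ stored partial sums.

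Marginal probabilities need no sampling. The probability that $C$ is a clique and the expected multiplicity of the separator $S$ are

$$\frac{\phi(C)}{Z}\frac{\partial Z}{\partial\phi(C)}\qquad\text{and}\qquad\frac{\psi(S)}{Z}\frac{\partial Z}{\partial\psi(S)}.$$

All first derivatives of an arithmetic circuit can be computed at a constant multiple of its cost (Baur & Strassen 1983). By the subtree property, the number of cliques containing two given vertices, less the number of separators containing them, is 1 if they are adjacent and 0 otherwise. Taking expectations gives the edge probabilities. Hence we have the following.

**Theorem 12** *Under the conditions of Theorem 8, and with $Z>0$, all clique and edge probabilities under $\pi$ can be computed in $2^{O(w\log w+wh)}n$ arithmetic operations. After this computation, each independent exact sample from $\pi$ takes $n(w+h)^{O(1)}$ operations, counting the generation of a uniform random number as one operation.*

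The contraction in Section 3 gives a junction tree of the sampled graph. Applying the randomization of Thomas & Green (2009, Section 5) to it gives each junction tree $J$ with probability $\pi(G(J))/\mu(G(J))$, where $\mu(G)$ is the number of junction trees of $G$. For banded graphs, this is an exact draw from the distribution that they proposed to approach with a Markov chain.
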